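\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{On the Reachable Sets of Random Hybrid Gene Regulatory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the set $R_t$ of states that the trajectories of a hybrid gene regulatory network can occupy at time $t$. Wurm and Sun asked with what probability and how fast these sets approach a zero-set. For $N$ genes with at least two levels each and independent celerities uniform in $[-1,1]$, we prove that the relative volume of $R_t$ is $\exp(-\Theta((Nt)^{2/3}))$ for $1/N\ll t\le\varepsilon\sqrt N$, in expectation and with high probability. The lower bound comes from trajectories that run through a Gray code. For networks induced by a random influence graph, the expected volume decays like $\exp(-\Theta(Nt))$ instead, up to a small constant time. Finally, for independent celerities, fixed $N\ge2$ and at least one gene with three or more levels, the volume tends to $0$ as $t\to\infty$ only with probability $\exp(-\Theta(|E|))$, where $|E|$ is the number of discrete states.
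\end{abstract}

\section{Introduction}

Hybrid models of gene regulation add continuous time to a discrete description of expression levels. In a hybrid gene regulatory network (HGRN) \cite{behaegel,cornillon}, the state space is a box divided into unit cubes, and each cube prescribes a constant velocity, its celerity. The model is close to the piecewise-constant derivative systems of \cite{PCD}. However, a trajectory that meets a wall it cannot cross slides along that wall, so whole regions of the state space collapse onto sets of lower dimension.

Earlier work has mostly followed individual trajectories. Sun, Folschette and Magnin analyze limit cycles \cite{cycles} and reachability for regular trajectories \cite{reach}. Wurm and Sun \cite{WS} prove that reachability is undecidable in general and consider indeterminism in random HGRNs. Their third open question concerns all trajectories at once. It asks with what probability, and how fast, the set $R_t$ of states that can be occupied at time $t$ approaches a zero-set. We know of no earlier estimate for the volume of $R_t$.

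Each of the $N$ genes runs into walls at a constant rate, which suggests a relative volume of $e^{-\Theta(Nt)}$. This guess turns out to be wrong. Write $v(t)$ for the relative volume of $R_t$, and let every gene have at least two levels. Our results are the following:
\begin{itemize}
\item For independent celerity components uniform in $[-1,1]$ and all $t\le\sqrt N/125$,
\[
\exp\bigl(-84(Nt)^{2/3}\bigr)\le\EE v(t)\le2\exp\bigl(-(Nt)^{2/3}/300\bigr),
\]
whatever the numbers of levels are. With probability $1-e^{-\Omega(N)}$ we have $v(t)=(1+o(1))\EE v(t)$ for all $t\le10^{-6}\sqrt N$ simultaneously. The law for the expectation fails once $t\gg\sqrt N\log^{3/2}N$, so the time range is optimal up to a logarithmic factor.
\item For HGRNs induced by an influence graph with independent uniform weights, scaled to give celerities of the same variance, the expected volume does decay like $e^{-\Theta(Nt)}$ up to a small constant time. These networks lose all but an exponentially small part of their volume in constant time. With independent celerities this takes time of order $\sqrt N$.
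\item For independent celerities, fixed $N\ge2$ and at least one gene with three or more levels, the probability that $v(t)\to0$ as $t\to\infty$ is $\exp(-\Theta(|E|))$, where $E$ is the set of discrete states. So as the numbers of levels grow, the probability of approaching a zero-set tends to $0$.
\end{itemize}
We have not optimized the constants.

The exponent $2/3$ comes from a balance of two costs. Passing through $k$ different cubes without sliding has probability exponentially small in $k$. In return, the $k$ celerities partly cancel, so that a typical gene moves by only $t/\sqrt k$ and about $Nt/\sqrt k$ genes come near a wall. The two costs agree at $k=(Nt)^{2/3}$. Balances of this kind are familiar from the work of Donsker and Varadhan on survival among random traps \cite{DV}; see \cite{DGRS} for moving traps. Clearing a neighborhood of obstacles, as our lower bound does, is also a standard idea there. The difference is that our obstacles are the genes themselves, and their velocities change only when one of them crosses a wall. Moreover, the dynamics is deterministic and may return to a cube arbitrarily often. We treat this dependence by deleting a random half of the genes for the upper bound, and by letting $\log_2k$ genes count in Gray code for the lower bound.

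Section~\ref{sec:prelim} fixes the model and relates $R_t$ to trajectories that do not slide. Section~\ref{sec:rate} proves the law with exponent $2/3$. Section~\ref{sec:induced} treats induced networks, and Section~\ref{sec:limit} the limit $t\to\infty$. We close with the cases that remain open.

\section{Preliminaries and Reachable Sets}\label{sec:prelim}

We use the model of \cite{WS}. We only need the case that no component of a celerity is zero, which holds almost surely for our random networks.

\begin{definition}[HGRN]
A HGRN on $N$ genes consists of a set $E=\prod_{i=1}^N\{0,\dots,n_i\}$ of \emph{discrete states} and a \emph{celerity function} $c:E\to(\mathbb R\setminus\{0\})^N$. We always assume $n_i\ge1$. A \emph{hybrid state} is a pair $(\pi,d)\in[0,1]^N\times E$, which we picture as the point $d+\pi$ of the box $\prod_i[0,n_i+1]$. The facets of the cube $d+[0,1]^N$ are the \emph{boundaries} of $d$. The numbers $1,\dots,n_i$ are the \emph{thresholds} of gene $i$.
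\end{definition}

A \emph{trajectory} starts in the interior of a cube and has velocity $c(d)$ inside the cube of $d$. Consider a boundary of $d$ in direction $i$ towards which $c(d)^i$ points. It is an \emph{output boundary} if there is a discrete state $d'$ behind it and $c(d')^i$ has the same sign as $c(d)^i$. Otherwise it is \emph{attractive}. A trajectory crosses an output boundary instantly and slides along attractive ones. If it lies on several output boundaries, it may cross any one of them. We do not continue a trajectory past infinitely many crossings.

\begin{definition}[Reachable sets]
$R_t$ is the set of hybrid states occupied at time $t$ by some trajectory. With $\lambda$ the Lebesgue measure on the box, normalized to total mass $1$, we put $v(t):=\lambda(R_t)$.
\end{definition}

\begin{definition}[Random HGRN]
In a \emph{random HGRN}, the set $E$ is fixed and the numbers $c(d)^i$ are independent and uniform in $[-1,1]$.
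\end{definition}

The interval is written as $[0,1]$ in \cite{WS}, but the computations there give each sign probability $\frac12$. We follow the computations.

\begin{definition}[Free path]
The \emph{free path} from an interior point $x$ of a cube follows the trajectory from $x$. It stops as soon as it reaches an attractive boundary or two boundaries at once. Its \emph{lifetime} $\zeta_c(x)\in(0,\infty]$ is the time at which it stops or at which its crossings accumulate, and is $\infty$ if neither happens.
\end{definition}

\begin{lemma}\label{lem:reverse}
For every HGRN and every $t\ge0$, the sets $R_t$ and $\{x:\zeta_{-c}(x)>t\}$ differ by a zero-set.
\end{lemma}

\begin{proof}
Call $x$ exceptional if it lies on a boundary, or if its free path for $-c$ reaches two boundaries at once, or reaches a boundary exactly at time $t$. Fix a finite sequence of boundaries to be reached. The point at which the last one is reached arises from $x$ by parallel projections along vectors without zero components. This is an affine map onto a hyperplane. The time of arrival is a non-constant affine function of $x$. Hence the exceptional points lie in countably many hyperplanes. Let $x$ be non-exceptional.

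The condition for crossing, equal signs on both sides, is the same for $c$ and $-c$. So if $\zeta_{-c}(x)>t$, the reversed free path is a trajectory for $c$, and $x\in R_t$.

Conversely, let $\tau$ be a trajectory with $\tau(t)=x$, and follow it backwards. Inside a cube $d$ it agrees with the free path for $-c$. If it meets a boundary, it meets only one, and $c(d)$ points away from it. This boundary is therefore attractive for neither side. Since $\tau$ does not start on a boundary, it has just crossed this one, and the free path crosses it in the other direction. After finitely many such steps the free path arrives at the interior point $\tau(0)$, so $\zeta_{-c}(x)>t$.\done
\end{proof}

In particular $v$ is non-increasing and has a limit $v(\infty)$. In our random models $c$ and $-c$ have the same distribution. We may therefore write $\zeta=\zeta_c$ and work with
\[
v(t)=\lambda\{\zeta>t\},\qquad \EE v(t)=\PP(\zeta>t).
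\]
Here $\PP$ refers to the random network together with an independent uniform starting point. The initial levels and the initial fractional parts $\pi^i$ are then all independent and uniform.

\section{Rate of Decay and Gray Codes}\label{sec:rate}

Throughout this section the network is a random HGRN. We first bound the number $K$ of different discrete states that the free path visits during its lifetime.

\begin{lemma}\label{lem:K}
$\PP(K>k)\le2^{-k}$ for every integer $k\ge0$.
\end{lemma}

\begin{proof}
Reveal the celerity of a discrete state only when the path starts in it or first tries to enter it. At each first attempt, the relevant sign is independent of everything revealed before, and the path stops with probability $\frac12$. The event $K>k$ requires the first $k$ attempts to succeed.\done
\end{proof}

Next we separate the genes that cross thresholds from those that do not. For a set $A$ of genes, the \emph{$A$-path} is the free path of the network on $A$ obtained by freezing all other genes at their initial levels. The $\emptyset$-path is constant and lives forever. The $A$-path depends only on the initial discrete state and on $\pi^i$ and $c(\cdot)^i$ for $i\in A$. We call these the \emph{$A$-data}.

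Suppose that the $A$-path lives beyond $t$, and let $d_A(s)\in E$ be its discrete state at time $s$. A gene $i\notin A$ is \emph{quiet} if
\begin{equation}\label{eq:quiet}
\pi^i+\int_0^s c(d_A(r))^i\,dr\in(0,1)\qquad\text{for all }s\le t .
\end{equation}
Given the $A$-data, the genes outside $A$ are quiet independently and with a common probability, which we call $1-q_A$. For $A\subseteq J$, the following two statements are equivalent:
\begin{itemize}
\item The $J$-path lives beyond $t$, and the genes that cross during $[0,t]$ are exactly those in $A$.
\item The $A$-path lives beyond $t$, all genes of $A$ cross during $[0,t]$, and all genes of $J\setminus A$ are quiet.
\end{itemize}
Indeed, in either case the genes of $J\setminus A$ touch no boundary, so the two paths agree on $A$ up to time $t$.

\begin{lemma}\label{lem:few}
For $t>0$ and every integer $1\le k\le N/2$,
\[
\PP(\zeta>t,\ K\le k)\le2^k\exp\Bigl(-\frac N{80}\min\{1,t/\sqrt k\}\Bigr).
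\]
\end{lemma}

\begin{proof}
Let $G_A$ be the event that the $A$-path lives beyond $t$, and that during $[0,t]$ all genes of $A$ cross and at most $k$ discrete states are visited. This is possible only if $|A|<k$. By the equivalence above,
\begin{equation}\label{eq:PJ}
P_J:=\sum_{A\subseteq J}\EE\bigl[\mathbf 1_{G_A}(1-q_A)^{|J\setminus A|}\bigr]
\end{equation}
is the probability that the $J$-path lives beyond $t$ and visits at most $k$ states until then. In particular $P_J\le1$. Averaging over all subsets $J$ of the genes gives
\begin{equation}\label{eq:half}
\sum_A2^{-|A|}\,\EE\bigl[\mathbf 1_{G_A}(1-q_A/2)^{N-|A|}\bigr]\le1 .
\end{equation}

Now fix $A$-data in $G_A$, and let $T_d$ be the total time spent in $d$ during $[0,t]$. At $s=t$ the integral in \eqref{eq:quiet} equals $D=\sum_dT_d\,c(d)^i$. At most $k$ of the $T_d$ are non-zero, and their sum is $t$. Hence $\sigma^2:=\EE D^2\ge t^2/(3k)$. A linear combination of independent centered uniform variables satisfies $\EE D^4\le3\sigma^4$, so the Paley--Zygmund inequality yields
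\begin{equation}\label{eq:PZ}
\PP(|D|\ge\sigma/2)\ge3/16 .
\end{equation}
Since $\pi^i$ is uniform and independent of $D$,
\[
q_A\ge\EE\min\{1,|D|\}\ge q:=\tfrac1{20}\min\{1,t/\sqrt k\}.
\]
It follows that $1-q_A\le(1-q_A/2)^2\le(1-q_A/2)e^{-q/2}$. Insert this into \eqref{eq:PJ} with $J$ the set of all genes. By \eqref{eq:half} and $|A|<k\le N/2$, the result is at most $2^ke^{-Nq/4}$.\done
\end{proof}

\begin{theorem}\label{thm:upper}
For a random HGRN on $N$ genes and all $t\ge0$,
\[
\EE v(t)\le2\exp\bigl(-\min\{(Nt)^{2/3},N\}/300\bigr).
\]
\end{theorem}

\begin{proof}
Let $u$ be the minimum in the exponent. For $u<200$ the bound exceeds $1$. Otherwise take $k=\lceil u/200\rceil\le u/100$. Then $N\ge u$ and $Nt/\sqrt k\ge u$, so Lemmas~\ref{lem:K} and~\ref{lem:few} give
$\PP(\zeta>t)\le2^{-u/200}+2^{u/100}e^{-u/80}\le2e^{-u/300}$.\done
\end{proof}

For a matching lower bound we need paths that spread their time evenly over $k$ different states, at a cost of only a constant factor in probability per state. The difficulty is that a gene which has just crossed is still near its threshold, and must be kept from crossing back too early. We therefore choose an order of crossings in which long waits are rare.

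\begin{example}\label{ex:gray}
Let $k=2^m$, and let $2^{\nu(j)}$ be the largest power of two dividing $j$. Take distinct genes $g_0,\dots,g_{m-1}$, each with a fixed threshold adjacent to its initial level. Starting from the initial state $d_1$, obtain $d_{j+1}$ from $d_j$ by letting $g_{\nu(j)}$ cross its threshold, for $1\le j<k$. For $m=3$ the order of crossings is
\[
g_0,\ g_1,\ g_0,\ g_2,\ g_0,\ g_1,\ g_0 .
\]
This is the reflected binary code of Gray \cite{gray}. The states $d_1,\dots,d_k$ are distinct, because $\nu$ attains its maximum exactly once on every interval of positive integers.

A \emph{run} of $g_r$ is a maximal interval of indices $j$ on which its level in $d_j$ is constant. The gene $g_r$ has at most $k/2^r$ runs, each of length at most $2^{r+1}$. Summing over the runs of all $m$ genes gives
\begin{equation}\label{eq:runs}
\sum_{\text{runs}}\sqrt{\text{length}}\le k\sum_{r\ge0}2^{(1-r)/2}\le5k .
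\end{equation}
\end{example}

The next lemma bounds the cost of one run.

\begin{lemma}\label{lem:walk}
Let $n\ge1$, $S_0\in[0,\frac12]$ and $S_j=S_{j-1}+a_jU_j$, where the $a_j\in[\frac12,\frac32]$ are fixed and the $U_j$ are independent and uniform in $[-1,1]$. With probability at least $e^{-48\sqrt n}$ we have $S_1,\dots,S_n\in[\frac14,4\sqrt n]$ and $S_n\le\frac12$.
\end{lemma}

\begin{proof}
Let $I_h=[\frac h4,\frac{h+1}4]$. Each increment has density at least $\frac13$ on $[-\frac12,\frac12]$. So from any point of $I_h$, the walk moves into a prescribed one of $I_{h-1},I_h,I_{h+1}$ with probability at least $\frac1{12}$. We call this a forced step. Put $H=\lceil5\sqrt n\rceil$. If $n\le3H+1$, force all steps into $I_1$.

Otherwise force the first $H+1$ steps through $I_1,\dots,I_{H+1}$, and leave the next $n-3H-1$ steps free. By Kolmogorov's inequality, their partial sums stay below $H/4$ in absolute value with probability at least $1-12n/H^2\ge\frac12$. The walk then stays in $I_1\cup\dots\cup I_{2H+1}$. Force the last $2H$ steps to lead down to $I_1$ and remain there.

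In both cases the walk never exceeds $(H+1)/2\le4\sqrt n$. As $3H+1\le19\sqrt n$, the probability is at least $\frac12\,12^{-19\sqrt n}\ge e^{-48\sqrt n}$.\done
\end{proof}

The runs of different genes are dependent, since each crossing time affects all genes. We remove this dependence by treating the crossing times as integration variables.

\begin{lemma}\label{lem:gray}
In the setting of Example~\ref{ex:gray}, let $m\ge1$, $A=\{g_0,\dots,g_{m-1}\}$ and $\delta=t/k$, where $0<\delta\sqrt k\le\frac18$. Given the initial discrete state, the following has probability at least $(\delta/4)^me^{-244k}$: the $A$-path lives beyond $t$, and during $[0,t]$ it passes exactly $d_1,\dots,d_k$, spending time at most $3\delta/2$ in each.
\end{lemma}

\begin{proof}
For $j<k$ let $w_j=\pm c(d_j)^{g_{\nu(j)}}$, with the sign chosen so that $w_j>0$ means motion towards the threshold. We call $j$ the \emph{closing step} of the run of $g_{\nu(j)}$ that ends at $j$. Let $\omega$ consist of the remaining $A$-data. The states $d_j$ are distinct, so $w=(w_1,\dots,w_{k-1})$ is uniform in $[-1,1]^{k-1}$ and independent of $\omega$.

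Consider candidate crossing times
\[
s=(s_1,\dots,s_{k-1})\in Q:=\prod_{j=1}^{k-1}\bigl[(j-\tfrac14)\delta,(j+\tfrac14)\delta\bigr].
\]
Put $s_0=0$, $s_k=t$ and $T_j=s_j-s_{j-1}\in[\delta/2,3\delta/2]$. For each run of each gene $g\in A$, compute the distances to the threshold that these times would produce. The first run starts at the initial distance, and every other run starts at $0$. Each non-closing step $j$ adds $\pm T_jc(d_j)^g$, according to the side of the threshold. These numbers depend only on $s$ and $\omega$. Call $(s,\omega)$ \emph{good} if
\begin{itemize}
\item all $m$ initial distances lie in $[\delta/4,\delta/2]$, and
\item in each run, the distances after the non-closing steps lie in $[\delta/4,4\delta\sqrt k]$, and the last of them is at most $\delta/2$.
\end{itemize}
The second condition is empty only for the first run of $g_0$. For fixed $s$, different runs use disjoint sets of celerity components. Lemma~\ref{lem:walk}, scaled by $\delta$, and \eqref{eq:runs} therefore give
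\begin{equation}\label{eq:good}
\PP\bigl((s,\omega)\text{ is good}\bigr)\ge(\delta/4)^me^{-240k}\qquad\text{for all }s\in Q.
\end{equation}

Now fix $\omega$, and let $Q_\omega$ be the set of $s$ for which $(s,\omega)$ is good. Let $h_j$ be the computed distance of $g_{\nu(j)}$ just before its closing step $j$. It is an affine function of $s_1,\dots,s_{j-1}$, with values in $[\delta/4,\delta/2]$ on $Q_\omega$. Define
\[
\Psi:Q_\omega\to(0,1]^{k-1},\qquad\Psi(s)_j=h_j/T_j .
\]

Suppose that $w=\Psi(s)$. By induction on $j$, the $A$-path spends the interval $(s_{j-1},s_j)$ in $d_j$. Indeed, for $j<k$ the gene $g_{\nu(j)}$ arrives at its threshold exactly at time $s_j$. No other boundary is met, as the other distances are positive and at most $4\delta\sqrt k\le\frac12$. The first step of the next run of $g_{\nu(j)}$ leads away from the threshold on the other side, so the boundary is an output boundary. At time $t$ the path is in the interior of $d_k$. Thus $w\in\Psi(Q_\omega)$ implies the event of the lemma.

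The map $\Psi$ is injective, since $s_j=s_{j-1}+h_j/\Psi(s)_j$. Its Jacobian matrix is triangular, with diagonal entries of absolute value $h_j/T_j^2\ge1/(9\delta)$. Hence
\[
\PP\bigl(w\in\Psi(Q_\omega)\mid\omega\bigr)\ge(18\delta)^{-(k-1)}\operatorname{vol}(Q_\omega).
\]
Take expectations, using Fubini's theorem, \eqref{eq:good} and $\operatorname{vol}(Q)=(\delta/2)^{k-1}$. The result is at least $36^{-k}(\delta/4)^me^{-240k}$, and $36<e^4$.\done
\end{proof}

\begin{theorem}\label{thm:lower}
For a random HGRN on $N$ genes and $0\le t\le\sqrt N/125$,
\[
\EE v(t)\ge\exp\bigl(-84(Nt)^{2/3}\bigr).
\]
\end{theorem}

\begin{proof}
Put $u=(Nt)^{2/3}\le N/25$. If $u<8$, then $t^3\le Nt/125^2<1$. The probability that no boundary is reached by time $t$ is then $(1-t/2)^N\ge e^{-Nt}\ge e^{-3u}$.

Let $u\ge8$. Choose $k=2^m$ with $u/8<k\le u/4$, and put $\delta=t/k$. Then
\[
1\le m\le N/2,\qquad N\delta\ge4\sqrt u\ge8,\qquad\delta\sqrt k\le\sqrt8\,u/N\le1/8 .
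\]
Fix $g_0,\dots,g_{m-1}$ and $A$-data in the event of Lemma~\ref{lem:gray}. For $i\notin A$, the integral in \eqref{eq:quiet} interpolates a random walk with $k$ independent centered steps, each of variance at most $3\delta^2/4$. By Doob's inequality, its largest absolute value $M$ satisfies $\EE M\le\delta\sqrt{3k}$. The gene is quiet unless $\pi^i$ is within $M$ of $0$ or $1$. So $q_A\le4\delta\sqrt k\le\frac12$, and all genes outside $A$ are quiet with probability at least $\exp(-8N\delta\sqrt k)\ge e^{-23u}$.

There are at least $(N/2)^m$ tuples $(g_0,\dots,g_{m-1})$. They give disjoint events, because the tuple lists the genes in the order of their first crossings. Therefore
\[
\PP(\zeta>t)\ge(N\delta/8)^m\,e^{-244k}\,e^{-23u}\ge e^{-84u}.
\]
\done
\end{proof}

Note that the same bound holds for the probability that a random trajectory exists on $[0,t]$ and neither slides nor bifurcates there. An estimate of order $e^{-\Omega(N)}$ for the absence of indeterminism, as in the proof of \cite[Theorem~2]{WS}, is thus impossible on any time horizon $o(\sqrt N)$.

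Note also that the time range cannot be extended much. For $t\ge1$, the probability that no boundary is reached by time $t$ is $(2t)^{-N}$. Hence $-\log\EE v(t)\le N\log(2t)$, and this is $o((Nt)^{2/3})$ if $t/(\sqrt N\log^{3/2}N)\to\infty$.

We now show that the expectation describes the typical network.

\begin{theorem}\label{thm:conc}
For a random HGRN on $N$ genes, with probability at least $1-40e^{-N/48}$,
\[
\sup_{t\ge0}|v(t)-\EE v(t)|\le2e^{-N/48}.
\]
On this event, $|v(t)/\EE v(t)-1|\le2e^{-N/100}$ for all $t\le10^{-6}\sqrt N$.
\end{theorem}

\begin{proof}
Let $k=\lfloor N/8\rfloor$ and let $I\subseteq(0,\infty]$ be an interval. For a given starting point, the event $\{\zeta\in I,\ K\le k\}$ depends only on the celerities within $\ell_1$-distance $k$ of the initial discrete state. For two starting points whose levels differ in more than $N/4$ genes, these events are therefore independent. Two independent uniform starting points differ in each level independently with probability at least $\frac12$. By Hoeffding's inequality, they differ in at most $N/4$ levels with probability at most $e^{-N/8}$. So $\lambda\{\zeta\in I,\ K\le k\}$ has variance at most $e^{-N/8}$. Together with Lemma~\ref{lem:K}, this gives
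\[
\EE\bigl|\lambda\{\zeta\in I\}-\PP(\zeta\in I)\bigr|\le e^{-N/16}+2\cdot2^{-k}\le5e^{-N/16}.
\]

Let $L=\lceil e^{N/48}\rceil$, and let $t_j\in(0,\infty]$ be the $j/L$-quantile of $\zeta$ under $\PP$, for $0<j<L$. Apply Markov's inequality to the intervals $(0,t_j)$ and $(0,t_j]$. With probability at least $1-10L^2e^{-N/16}\ge1-40e^{-N/48}$, all their deviations are at most $1/L$. Between consecutive quantiles the law of $\zeta$ has mass at most $1/L$. By monotonicity, the deviation is then at most $2/L$ for every interval $(0,t]$. The last claim follows because Theorem~\ref{thm:lower} gives $\EE v(t)\ge e^{-0.0084N}$ in the stated range.\done
\end{proof}

\section{Induced Networks}\label{sec:induced}

Wurm and Sun single out the networks whose celerities are sums of pairwise influences. We allow real weights in their definition.

\begin{definition}[Random induced HGRN]
A HGRN with $E=\{0,1\}^N$ is \emph{induced} by weights $\rho(j,i)$ if $c(d)^i=\sum_j\rho(j,i)(2d^j-1)$. In a \emph{random induced HGRN}, the $N^2$ weights are independent and uniform in $[-N^{-1/2},N^{-1/2}]$.
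\end{definition}

Each celerity component has variance $\frac13$, as before. A single crossing now changes the celerities only slightly, and the exponent $2/3$ disappears.

\begin{theorem}\label{thm:induced}
There is an absolute constant $t_0>0$ such that for a random induced HGRN on $N$ genes and $0\le t\le t_0$,
\[
e^{-2Nt}\le\EE v(t)\le4e^{-Nt/240}.
\]
\end{theorem}

\begin{proof}
We take $t_0\le1/120$. No boundary is reached by time $t$ with probability at least $(1-t)^N\ge e^{-2Nt}$, which is the lower bound.

Let $W$ be the weight matrix. There is an absolute constant $C$ such that its spectral norm is at most $C$ with probability at least $1-2e^{-N}$ \cite[Theorem~4.4.5]{vershynin}. In that case all celerities have Euclidean norm at most $C\sqrt N$. By Minkowski's inequality, the vector of distances travelled by the genes up to time $t$ has norm at most $Ct\sqrt N$. By Hoeffding's inequality, with probability at least $1-e^{-N/32}$ at most $N/4$ genes start within $\frac18$ of their threshold. If both events occur and more than $N/2$ genes cross, then $Ct\sqrt N\ge\sqrt N/16$. We exclude this by taking $t_0<1/(16C)$.

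It remains to treat paths on which at most $N/2$ genes cross. We use $A$-paths again. The $A$-data now consist of the initial discrete state and of $\pi^i$ and $\rho(\cdot,i)$ for $i\in A$. Given these, the other genes are still independent. For $|A|\le N/2$, let $G_A$ be the event that the $A$-path lives beyond $t$ and that all genes of $A$ cross during $[0,t]$. Define $q_A$ as before. Let $q'_A\le q_A$ be the conditional probability that the function in \eqref{eq:quiet} reaches the end of $[0,1]$ that is the threshold of gene $i$. By the symmetry of the weights, $q'_A$ does not depend on $i\notin A$.

Remove the outer boundaries of the box, so that the cubes become orthants. If $G_A$ occurs and no other gene reaches its threshold, then exactly the genes of $A$ cross during $[0,t]$ on the free path of this extended system. These events are disjoint for different $A$, so
\begin{equation}\label{eq:outer}
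\sum_{|A|\le N/2}\EE\bigl[\mathbf 1_{G_A}(1-q'_A)^{N-|A|}\bigr]\le1 .
\end{equation}

Fix $A$-data in $G_A$ and a gene $i\notin A$. Let $D$ be its displacement towards the outer boundary at time $t$, and let $M=\int_0^t|c(d_A(s))^i|\,ds\ge|D|$. Then $\EE M^2\le t^2/3$. Moreover, $D$ is a linear combination of the $\rho(j,i)$ in which each $j\notin A$ has coefficient $\pm t$. So $\EE D^2\ge t^2/6$, and \eqref{eq:PZ} and symmetry give $\EE D^+\ge t/60$. If $M<\frac12$ and the gene starts within $D^+$ of the outer boundary, it reaches that boundary but not its threshold. Thus
\[
q_A-q'_A\ge\EE\bigl[D^+\mathbf 1_{M<1/2}\bigr]\ge\EE D^+-2\EE M^2\ge t/120 .
\]
Consequently $1-q_A\le(1-q'_A)e^{-t/120}$. By \eqref{eq:outer}, the probability that $\zeta>t$ and at most $N/2$ genes cross is at most $e^{-Nt/240}$. Adding $2e^{-N}+e^{-N/32}$ proves the upper bound.\done
\end{proof}

\section{Probability of Approaching a Zero-Set}\label{sec:limit}

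We return to random HGRNs with independent celerities. Theorem~\ref{thm:upper} gives $\EE v(\infty)\le2e^{-N/300}$, but the limit need not be zero. We construct a stable cycle of free paths, which by Lemma~\ref{lem:reverse} corresponds to a repelling cycle of the original network. As in \cite{cycles}, we study it through a return map.

\begin{example}\label{ex:cycle}
Let $N\ge2$. Gene $1$ has three levels and coordinate $x\in[-\frac32,\frac32]$, with thresholds $\pm\frac12$. Each gene $i\ge2$ has two levels and coordinate $y_i\in[-1,1]$, with threshold $0$. Put $\beta_i=\frac14+\frac{i-2}{4N}$, and define the celerities by $\dot x=\sgn y_2$ and
\[
\begin{array}{c|ccc}
\dot y_i&\ x<-\frac12\ &\ |x|<\frac12\ &\ x>\frac12\ \\[2pt]\hline
y_i>0&1/2&\beta_i&-1\\
y_i<0&1&-\beta_i&-1/2
\end{array}
\]
This vector field is odd. Start at $x=-\frac12$ with $y_i=r_i:=(1-\beta_i)/3$. After time $1$ the path arrives at $x=\frac12$ with
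\[
y_i=\sigma_i:=r_i+\beta_i=\tfrac12+\tfrac{i-2}{6N}<\tfrac23 .
\]
Measured from this moment, gene $i$ crosses at time $\sigma_i$. The coordinate $x$ turns around at time $\sigma_2=\frac12$ and is back at $\frac12$ at time $1$. Then $y_i=-(1-\sigma_i)/2=-r_i$, so the path has reached the negative of its starting point. It is therefore periodic, and it visits $2N+2$ discrete states.
\end{example}

\begin{lemma}\label{lem:robust}
In Example~\ref{ex:cycle}, change each celerity component of the $2N+2$ visited states by at most $\eta=1/(2000N)$, and change all other celerities arbitrarily. Then $\zeta=\infty$ on a set of positive volume, and the free paths from this set visit only those $2N+2$ states.
\end{lemma}

\begin{proof}
Put $\varepsilon=20\eta$, and write $a\pm b$ for a number within $b$ of $a$. Consider a path that enters the middle level of gene $1$ at $x=-\frac12$ with $y_i=r_i+e_i$, where
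\begin{equation}\label{eq:box}
|e_2|\le\varepsilon,\qquad|e_i|\le4\varepsilon\quad(i>2).
\end{equation}
Assume first that the celerities of all states are changed by at most $\eta$ in each component. The path reaches $x=\frac12$ after time $1\pm2\eta$, with $y_i=\sigma_i+e_i\pm3\eta<0.7$. Measured from then, gene $i$ reaches its threshold at time $\sigma_i'=\sigma_i+e_i\pm5\eta$. The coordinate $x$ stays below $\frac32$ and returns to $\frac12$ at time $S=1+2e_2\pm12\eta$.

Since $8\varepsilon+10\eta<1/(6N)$, we have $\sigma_2'<\dots<\sigma_N'<S$. So the boundaries are reached one at a time and in the same order as in the example. They are output boundaries, because no sign has changed. At time $S$,
\[
y_i=-(S-\sigma'_i)(\tfrac12\pm\eta)=-(r_i+e_i'),\qquad e_i'=e_2-\tfrac12e_i\pm10\eta .
\]
Hence $|e_2'|\le\varepsilon/2+10\eta=\varepsilon$ and $|e_i'|\le3\varepsilon+10\eta\le4\varepsilon$. This is \eqref{eq:box} again. By the symmetry of the example, the same estimates apply to every following half-turn.

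The path thus lives forever and meets only boundaries between the $2N+2$ states, so the other celerities are irrelevant. The first segments of the paths satisfying \eqref{eq:box} fill a set of positive volume.\done
\end{proof}

\begin{theorem}\label{thm:limit}
Consider a random HGRN on $N\ge2$ genes, at least one of which has three or more levels. With $\gamma_N=5^{-N}(4000N)^{-2N(N+1)}$,
\[
2^{-|E|}\le\PP\bigl(v(\infty)=0\bigr)\le e^{-\gamma_N|E|}.
\]
\end{theorem}

\begin{proof}
With probability $2^{-|E|}$ we have $c(d)^1>0$ for all $d$. Every lifetime is then at most $(n_1+1)/\min_dc(d)^1$, so $v(t)=0$ for large $t$.

For the upper bound, let gene $1$ have at least three levels. The set $E$ contains at least $5^{-N}|E|$ disjoint blocks of shape $3\times2\times\dots\times2$. A celerity component lies within $\eta$ of a prescribed value in $[-1,1]$ with probability at least $\eta/2$. So the blocks satisfy the assumption of Lemma~\ref{lem:robust} independently, each with probability at least $(4000N)^{-N(2N+2)}$. One such block implies $v(\infty)>0$.\done
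\end{proof}

\section{Conclusion and Further Questions}

For random HGRNs, we determined how fast the volume of $R_t$ decays up to times of order $\sqrt N$, up to constants in the exponent. We showed that random induced networks decay faster. For a fixed number $N\ge2$ of genes and many levels, we showed that convergence to a zero-set is exponentially unlikely. The following cases are not settled by our results:
\begin{description}
\item[1.)] Does $-(Nt)^{-2/3}\log\EE v(t)$ converge when $1/N\ll t\ll\sqrt N$?
\item[2.)] How does $v(t)$ behave in a typical network for $t\gg\sqrt N$?
\item[3.)] Is $v(\infty)=0$ almost surely when every gene has exactly two levels?
\item[4.)] By Theorem~\ref{thm:limit}, $N^{CN}$ levels per gene, for a large constant $C$, give $v(\infty)>0$ with high probability. How many levels are necessary?
\end{description}

\end{document}
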